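\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Capacity of\\ Private User Authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
In the private authentication model of Kazempour, Mirmohseni and Aref, a semi-honest verifier must accept each of $K$ users without learning which one is present, and must reject an attacker who has no key and sees only the query and the helper data. Their main theorem states that, for keys over a finite alphabet $\mathcal{Y}$ with at least two symbols, the asymptotic key capacity is $\log|\mathcal{Y}|$. Their proof uses random binning and joint typicality. We prove the theorem with a one-time pad: the secret and the helper data are drawn independently, and each key is the sum of the secret and one entry of the helper data. The scheme attains capacity at every key length $l$, with perfect completeness, perfect privacy and soundness error $|\mathcal{Y}|^{-l}$. In the same model, the argument also determines the capacity region of the finite size regime, and extends both results to several verifiers with arbitrary sets of users.
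\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{server} often needs to know that a request comes from an authorized user, but has no need to know from which one. Private authentication (PA) asks for a test of membership that reveals nothing about the member's identity.

Information-theoretic limits on authentication without anonymity go back to Simmons \cite{simmons}. Kazempour, Mirmohseni and Aref \cite{kma,kma-itw} formulated such a model for PA and measured a protocol by the normalized joint entropy of the users' keys. Their main result \cite[Theorem~2]{kma} identifies the supremum of this rate for long keys. They approach it with weakly correlated keys and a Wyner--Ziv code, using secrecy estimates from biometric systems \cite{lai}. For keys of fixed size they give inner and outer bounds that do not meet. They close this gap when there are several verifiers and each serves every user, by means of symmetric private information retrieval (SPIR) \cite{spir}. We know of no other proof of their capacity theorem.

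The ingredients of our proof are old. In the public-key setting, Schechter, Parnell and Hartemink \cite{sph} obtain anonymous authentication by encrypting one challenge for every member and asking the prover to return it; see also Lindell \cite{lindell}. Ye and Reznik \cite[Section~IV]{ye}, and Schaefer, Khisti and Poor \cite{skp}, use the one-time pad \cite{shannon} to deliver a common secret to holders of independent keys. Our scheme is the common-challenge protocol with one-time pads as the encryption, and we claim neither idea as new.

\textbf{Our contributions.} We observe that this protocol meets the outer bounds of \cite{kma} exactly. We also sample the secret and the helper data \emph{before} the keys, so that their independence holds by construction. Completeness, soundness, privacy and the rate then take a line each, and no coding theorem or lemma is needed. The same scheme closes the gap in the finite size regime and handles any connection pattern between users and verifiers. All five theorems of \cite{kma} follow.

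We work throughout in the model of \cite{kma}, with semi-honest verifiers and an attacker who does not overhear legitimate responses. That model does not require the helper data to conceal one user's key from another user, and our basic scheme does not conceal it. Subsection~\ref{sec:leak} gives an equally short variant that approaches capacity with no helper data at all.

\textbf{Organization.} The model is recalled in Section~\ref{sec:model}. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}; the whole proof of the main theorem is Subsection~\ref{sec:main}. Section~\ref{sec:remarks} contains a comparison and some variants.

\textit{Notations}: We write $[K]=\{1,\dots,K\}$ and $X_{1:K}=(X_1,\dots,X_K)$. Entropy is denoted by $H$.

\section{Problem statement}\label{sec:model}

We recall the model of \cite{kma}. The parties are a certificate authority (CA), one or more verifiers, a fixed number $K$ of legitimate users, and an attacker. The party requesting authentication is called the prover.

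\subsection{Single-server}

\noindent 1) \textit{Key distribution phase}: From its private randomness,\footnote{As in the schemes of \cite{kma}, the CA may draw as many independent random symbols as it needs.} the CA computes keys $C_1,\dots,C_K$ and gives $C_k$ to user $k$.

\noindent 2) \textit{Authentication phase}: When user $k$ is the prover, there are five steps.

\textbf{S1:} The user sends a query $Q^{[k]}$.

\textbf{S2:} The CA gives the verifier a function $V$ of its randomness.

\textbf{S3:} From $(V,Q^{[k]})$ the verifier computes a secret $S^{[k]}\in\mathcal{S}$ and helper data $M^{[k]}$. Only the helper data is sent.

\textbf{S4:} The user replies with a function $\hat S^{[k]}$ of $(C_k,M^{[k]},Q^{[k]})$.

\textbf{S5:} The verifier accepts exactly when $\hat S^{[k]}=S^{[k]}$.

An attacker goes through the same steps without a key, so its reply is an arbitrary function of its query and the helper data. There are three requirements.
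\begin{itemize}
\item \textit{Completeness}: each legitimate user is rejected with probability at most $P_{e1}$.
\item \textit{Soundness}: every attacker is accepted with probability at most $P_{e2}$.
\item \textit{Privacy}: the distribution of the verifier's view
\[
(V,Q^{[k]},S^{[k]},M^{[k]},\hat S^{[k]})
\]
does not depend on $k$.
\end{itemize}
The last condition is perfect privacy, written $P_p=0$. A relaxation with $P_p>0$ is also allowed in \cite{kma}. Its form does not matter here, because our schemes have $P_p=0$ and our converses do not use privacy.

The normalized total key rate of a protocol is
\begin{equation}\label{eq:rate}
\frac{H(C_1,\dots,C_K)}{K\,\mathrm{length}(C)},
\end{equation}
where $\mathrm{length}(C)$ is the length of one key. As in \cite{kma}, rates below an achievable rate count as achievable.

\textbf{Asymptotic regime:} The keys lie in $\mathcal{Y}^l$, where $2\le|\mathcal{Y}|<\infty$, and $\mathrm{length}(C)=l$. The other variables have length of order at most $l$.

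\begin{defi}
A rate $R$ is achievable if there are protocols, indexed by $l$, for which the lower limit of \eqref{eq:rate} is at least $R$ and $P_{e1},P_{e2},P_p\to0$ as $l\to\infty$. The capacity $\mathfrak{C}^{\mathrm{asy}}$ is the supremum of the achievable rates.
\end{defi}

\textbf{Finite size regime:} The variables are vectors over $\mathbb{F}=GF(q^L)$, with $\mathcal{S}=\mathbb{F}$ and keys in $\mathbb{F}^{l_c}$. Here $\mathrm{length}(C)=l_cL$, and entropy is in $q$-ary units.

\begin{defi}
A pair $(R,R_c)$ is achievable if some protocol with $1/l_c=R_c$ has rate at least $R$, $P_{e1}=P_p=0$ and $P_{e2}=1/|\mathcal{S}|$. These pairs form the capacity region $\mathfrak{C}^{\mathrm{fin}}$.
\end{defi}

\subsection{Multi-server}

There are now $N$ verifiers. Verifier $n$ receives $V_n$ from the CA and serves a nonempty set $\mathcal{N}_n\subseteq[K]$ of users. Each user still has one key. In \emph{distributed} authentication, a user who wants access to verifier $n$ may query every verifier that serves him, and collect their helper data, before replying to verifier $n$. \emph{Individual} authentication is the special case in which only verifier $n$ takes part.

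Soundness is required at every verifier. Completeness and privacy are required at verifier $n$ for the users in $\mathcal{N}_n$. The rate and the capacities are defined as before.

\section{Results}\label{sec:results}

\subsection{Single-server, asymptotic regime}

\begin{theorem}\label{thm:main}
For every $K\ge1$ and every finite $\mathcal{Y}$ with $|\mathcal{Y}|\ge2$, the single-server capacity is
\[
\mathfrak{C}^{\mathrm{asy}}=\max_{p(y)}H(Y)=\log|\mathcal{Y}|.
\]
For every $l\ge1$, this rate is attained with $P_{e1}=P_p=0$ and $P_{e2}=|\mathcal{Y}|^{-l}$.
\end{theorem}

\begin{remark}
The first assertion is \cite[Theorem~2]{kma}. The second strengthens it, since in \cite{kma} the rate, completeness and privacy are reached only in the limit.
\end{remark}

\subsection{Single-server, finite size regime}

\begin{theorem}\label{thm:fin}
For every $K\ge1$ and every field $GF(q^L)$, the single-server capacity region is
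\[
\mathfrak{C}^{\mathrm{fin}}=\{(R,1/i):\ R\le1,\ i=1,2,\dots\}.
\]
\end{theorem}

\begin{remark}
This region contains the one in \cite[Theorem~1]{kma}, which reaches $R=1/K$ for $i=1$ and a rate strictly below $1$ for each $i\ge2$.
\end{remark}

\subsection{Multi-server, both regimes}

\begin{theorem}\label{thm:multi}
Theorems~\ref{thm:main} and~\ref{thm:fin} remain true for $N$ verifiers with arbitrary nonempty sets $\mathcal{N}_1,\dots,\mathcal{N}_N\subseteq[K]$, under individual or distributed authentication.
\end{theorem}

\begin{remark}
This implies \cite[Theorems~3--5]{kma}. It also removes from \cite[Theorem~4]{kma} the hypothesis that every $\mathcal{N}_n$ equals $[K]$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main} (single-server, asymptotic regime)}\label{sec:main}

\textbf{Converse}: The tuple $C_{1:K}$ takes at most $|\mathcal{Y}|^{Kl}$ values, so \eqref{eq:rate} is at most $\log|\mathcal{Y}|=\max_{p(y)}H(Y)$.

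\textbf{Achievability}: Identify $\mathcal{Y}$ with the integers modulo $|\mathcal{Y}|$, and let $G$ be the additive group $\mathcal{Y}^l$.

\noindent 1) \textit{Key distribution phase}: The CA draws $S,T_1,\dots,T_K$ independently and uniformly from $G$, and gives user $k$ the key
\[
C_k=S+T_k .
\]
2) \textit{Authentication phase}: Every user sends the same fixed query $Q$. The verifier receives $V=(S,M)$, where $M=T_{1:K}$. Whatever the query, it keeps $S$ as the secret and sends $M$ as the helper data. User $k$ replies with $C_k-T_k$.

\smallskip
\noindent\textit{Completeness}: The reply $C_k-T_k$ equals $S$.

\noindent\textit{Soundness}: The secret is uniform and independent of everything the attacker sees, so the attacker's reply is correct with probability $1/|G|=|\mathcal{Y}|^{-l}$.

\noindent\textit{Privacy}: The verifier's view is $(V,Q,S,M,S)$ for every $k$.

\noindent\textit{Rate}: Given any value of $S$, the tuple $C_{1:K}$ is a translate of the uniform tuple $T_{1:K}$. Hence it is uniform on $G^K$, and \eqref{eq:rate} equals $\log|\mathcal{Y}|$. \qed

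\subsection{Proof of Theorem \ref{thm:fin} (single-server, finite size regime)}\label{sec:fin}

\textbf{Converse}: The number $l_c$ is a positive integer, and $C_{1:K}$ takes at most $q^{Kl_cL}$ values. Thus $R\le1$.

\textbf{Achievability}: Run the scheme of Subsection~\ref{sec:main} with $G=\mathbb{F}$. Append to each key $l_c-1$ fresh independent uniform field elements, which the protocol ignores. As before, $P_{e1}=P_p=0$ and $P_{e2}=1/|\mathbb{F}|$. The keys are jointly uniform on $\mathbb{F}^{Kl_c}$, so the rate is $1$. \qed

\subsection{Proof of Theorem \ref{thm:multi} (multi-server, both regimes)}\label{sec:multi}

\textbf{Converse}: The counting bounds above do not involve the verifiers.

\textbf{Achievability}: It suffices to treat individual authentication. Let $G=\mathcal{Y}^l$ or $G=\mathbb{F}$, according to the regime. The CA draws keys $C_{1:K}$ and secrets $S_{1:N}$ independently and uniformly from $G$. It gives verifier $n$
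\[
V_n=(S_n,M_n),\qquad M_n=(C_k-S_n)_{k\in\mathcal{N}_n}.
\]
All users send the same query, and verifier $n$ always answers with $M_n$. User $k\in\mathcal{N}_n$ subtracts entry $k$ of $M_n$ from his key and returns the result, which is $S_n$. Completeness and privacy follow as before.

For soundness, add one element $t\in G$ to all keys and all secrets. This permutes the equally likely outcomes, fixes $M_{1:N}$, and shifts $S_n$ by $t$. So $S_n$ is uniform given $M_{1:N}$, and even an attacker who collects all the helper data succeeds with probability $1/|G|$.

In the finite size regime, lengthen the keys as in Subsection~\ref{sec:fin}. In both regimes the keys are jointly uniform, so the rate meets the converse. \qed

\section{Comparison and concluding remarks}\label{sec:remarks}

The proofs above do not depend on this section.

\subsection{Comparison}

The proof of \cite[Theorem~2]{kma} introduces two auxiliary random variables and a randomly binned codebook. Completeness uses the covering and packing lemmas. Soundness uses two estimates from \cite{lai} and Fano's inequality. Privacy uses a union bound over nine events. Finally, the correlation between the keys is sent to zero.

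None of these steps occurs in Subsection~\ref{sec:main}. The CA is free to choose the joint distribution of the keys, so there is no noisy source to reconcile. Moreover, a common reply requires the keys to be dependent only \emph{given the helper data}, whereas \eqref{eq:rate} measures their unconditional entropy. Privacy therefore costs nothing in this rate.

Like the asymptotic scheme of \cite{kma}, ours keeps one secret across sessions and does not protect against a verifier who sends false helper data. We make no claim about the extra services, such as auditing, that \cite{kma} discusses for its SPIR scheme.

\subsection{Leakage between users}\label{sec:leak}

In Subsection~\ref{sec:main}, a legitimate user who receives $M$ can compute every key. The concluding remarks of \cite{kma-itw} consider the additional condition
\begin{equation}\label{eq:leak}
H(C_j\mid M,C_k)=H(C_j\mid C_k),\qquad j\ne k .
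\end{equation}
Imposing it does not change the single-server asymptotic capacity. Fix $0<\varepsilon<1$ and let $m=\lceil\varepsilon l\rceil$. Give user $k$ the key $(S,Z_k)$, where $S\in\mathcal{Y}^m$ and $Z_1,\dots,Z_K\in\mathcal{Y}^{l-m}$ are independent and uniform. This is the common-key scheme SS-FR1 of \cite{kma} with padding added.

The verifier holds $S$ and sends no helper data, and every user replies with $S$. Then \eqref{eq:leak} holds, $P_{e1}=P_p=0$, and $P_{e2}=|\mathcal{Y}|^{-m}\to0$. The rate is
\[
\frac{m+K(l-m)}{Kl}\log|\mathcal{Y}|\ \ge\ \Bigl(1-\frac ml\Bigr)\log|\mathcal{Y}|,
\]
so $(1-\varepsilon)\log|\mathcal{Y}|$ is achievable for every such $\varepsilon$.

\subsection{Users outside a verifier's set}

The attacker of the model has no key. In the asymptotic regime with $N$ fixed, one can also exclude from verifier $n$ the coalition of all users outside $\mathcal{N}_n$, even if it knows $M_{1:N}$. In Subsection~\ref{sec:multi}, reserve $N$ disjoint blocks of $\lfloor l/N\rfloor$ symbols in each key, and let verifier $n$ use only block $n$, with a secret of that length.

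Now add $t$ only to $S_n$ and to block $n$ of the keys in $\mathcal{N}_n$. This fixes everything the coalition knows, so it succeeds with probability $|\mathcal{Y}|^{-\lfloor l/N\rfloor}$. The rate is unchanged.

\subsection{Prescribed key distribution}

In \cite{kma-itw} the capacity is written in terms of $H(Y)$, without a maximum over $p(y)$. The single-server scheme also covers keys whose symbols must follow a given law $p$ on $\mathcal{Y}$ with $H(Y)>0$. The rate is then at most $H(Y)$ by subadditivity.

To attain it, draw all key symbols independently from $p$, draw $S$ independently and uniformly from $\mathcal{Y}^l$, and put $T_k=C_k-S$. Completeness and privacy are unchanged. Since the $l$ coordinates are independent, the best guess of $S$ from $M$ is correct with probability $\beta^l$, where
\[
\beta=\frac1{|\mathcal{Y}|}\sum_{t\in\mathcal{Y}^K}\ \max_{s\in\mathcal{Y}}\ \prod_{k=1}^K p(s+t_k).
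\]
Replacing the maximum by a sum over $s$ turns this expression into $1$. The replacement strictly increases the term $t=0$, because $p$ is positive on at least two symbols. Hence $\beta<1$ and $P_{e2}\to0$.

\end{document}
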